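# Carathéodory Bounds for Integer Combinations with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subset\mathbb Z^d$ consist of vectors with entries of absolute value at most $M$. Every integer conic combination of $X$ can be rewritten with polynomially many vectors, in terms of $d$ and $\log M$. This fails when the coefficients have upper bounds. We show that a description of polynomial length exists nevertheless. There is a representation in which all but $2d\log(4dM)$ coefficients are at a bound, and the sign of a sum of polynomially many cosines, evaluated at $x$, tells which bound is attained at $x$. A similar statement holds for Minkowski sums of any number of such sets. Consequently, a feasible integer program with explicitly listed rows and exponentially many bounded variables, whose data are given by a circuit, has an optimal solution computed by a circuit of polynomial size. We deduce that feasibility of these programs is $\mathrm{NP}^{\mathrm{PP}}$-complete, and that the same holds for cutting stock with a limit on the use of each pattern.

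**Keywords:** Carathéodory's Theorem; Subset Sum; Shapley–Folkman Lemma; Integer Programming; Cutting Stock

## 1 Introduction

Let $X\subset\mathbb Z^d$ be finite, and let each $x\in X$ have a *capacity* $u_x\in\mathbb Z_{>0}\cup\{\infty\}$. We study the system

$$\sum_{x\in X}\lambda_x x=b,\qquad 0\le\lambda_x\le u_x\quad(x\in X).\tag{1}$$

Throughout, $M$ is a positive integer that bounds the absolute values of the entries of the given vectors, $\log$ is the binary logarithm, and

$$D=d\log(4dM).$$

If (1) has a real solution, then it has a very simple one. Minimize a generic positive cost $\sum c_x\lambda_x$. Linear programming duality gives a vector $y$ such that $\lambda_x=u_x$ if $y^Tx>c_x$ and $\lambda_x=0$ if $y^Tx<c_x$, and at most $d$ vectors are tied. For infinite capacities this is Carathéodory's theorem. Eisenbrand and Shmonin [6] proved an integer counterpart of that case: if all capacities are infinite and (1) has an integer solution, then it has one with at most $2D$ nonzero coefficients. This is why integer programs with exponentially many columns, such as the cutting stock problem, have solutions of polynomial size.

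Does (1) also have a simple integer solution when the capacities are finite? The difficulty is to describe the set of vectors that are used to capacity. This set can be huge, and a few linear inequalities do not suffice. For example, let $d=1$ and $q=2n+1$, let $X=\{qj+(-1)^j\mid j=1,\dots,2n\}$ with unit capacities, and let $b$ be the sum of the elements with even $j$. Reduction modulo $q$ shows that $b$ has no other representation. The solution thus takes every second element of $X$, and it alternates $\Omega(\sqrt M)$ times along the line. It is, however, the set of all $x\in X$ with $\sin(2\pi x/q)>0$.

Our first theorem says that a description of this kind always exists. A *trigonometric sum of length $m$* is a function

$$f(x)=\sum_{k=1}^m\cos(\theta_k^Tx+\varphi_k),\qquad\theta_k\in\mathbb R^d,\ \varphi_k\in\mathbb R.$$

All constants in the $O$-notation are absolute.

**Theorem 1.** *Let $X\subseteq\{-M,\dots,M\}^d$, and suppose that (1) has an integer solution. Then it has an integer solution $\lambda$ with the following properties.*

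*(i) At most $2D$ vectors $x\in X$ satisfy $0<\lambda_x<u_x$.*

*(ii) There is a trigonometric sum $f$ of length $O(D^5)$ such that $f(x)\ge1$ whenever $\lambda_x=u_x$, and $f(x)\le-1$ whenever $\lambda_x=0$.*

Part (i) follows from the argument in [6], and the new statement is (ii). For unit capacities, it says that every subset sum of $X$ is the sum of a set of the form $\{x\in X\mid f(x)>0\}$. No density or convexity is required of $X$, and the dimension need not be fixed.

The second theorem concerns sums in which each summand is chosen from a set of its own. By the Shapley–Folkman lemma (see [16]), every point in the convex hull of such a sum has a representation in which all but $d$ summands are extreme points. We obtain a version for the points of the sum itself.

**Theorem 2.** *Let $Y_1,\dots,Y_n\subseteq\{-M,\dots,M\}^d$ and $b\in Y_1+\dots+Y_n$. Then there are a representation $b=y_1+\dots+y_n$ with $y_j\in Y_j$, a set $E$ of $O(D^2)$ indices, and a partition of $\{1,\dots,n\}$ into $O(D)$ intervals with the following property. For each of these intervals $J$ there is an odd trigonometric sum $f_J$ of length $O(D^5)$ such that*

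$$f_J(y_j-y)\ge1\qquad\text{for all } j\in J\setminus E\text{ and all } y\in Y_j\setminus\{y_j\}.$$

Since $f_J(-v)=-f_J(v)$, only one element of $Y_j$ can win all these comparisons. Thus $y_j$ can be recovered from $Y_j$ and $f_J$ without knowledge of the other sets. None of the bounds depends on $n$.

In Section 3 we apply the theorems to integer programs whose columns, costs and bounds are computed by a circuit. These programs, if feasible, have optimal solutions computed by circuits of polynomial size, and their feasibility problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. The cutting stock problem with a limit on the repetitions of a pattern is complete for the same class. We also show that every Boolean function has exactly the same Fourier coefficients, up to any fixed degree, as a Boolean function of polynomial circuit size.

Both theorems are existence statements. We do not give an efficient method for finding the trigonometric sums, and we do not claim that the exponent 5 is best possible.

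### Related work

The support bound of [6] was sharpened, and made independent of the objective function, by Aliev et al. [2]. When $X$ is the set of integer points of a polytope and the capacities are infinite, Goemans and Rothvoss [9] solved (1) in polynomial time for fixed $d$. Fixed-parameter algorithms are due to Koana and Kumabe [13] for bin packing and to Jansen, Ohnesorge and Schumacher [12] for general polytopes.

For finite capacities, the closest general result known to us is the proximity theorem of Eisenbrand and Weismantel [7]. It describes an optimal integer solution as an optimal vertex of the relaxation plus a correction of $\ell_1$-norm at most $d(2dM+1)^d$. This bound is exponential in $D$. Chen et al. [5] showed that the subset sums of a dense set, under further regularity assumptions, include most lattice points of its zonotope. Lemmens [14] studied sums of distinct integer points of a polytope.

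The pigeonhole argument of [6] also implies that lexicographically smallest $0/1$ solutions form a partial concept class of VC-dimension at most $2D$. A theorem of Alon et al. [3] then shows that they are traces of a fixed family of $2^{O(D^3)}$ sets. That argument gives neither a formula nor a small circuit for these sets.

Our proofs use several known tools. The passage from correlation under every distribution to a weighted majority is the minimax argument of Freund [8] and of Goldmann, Håstad and Razborov [10]. Random sampling of a Fourier expansion goes back at least to Bruck and Smolensky [4], and Aharonov and Regev [1] used it to obtain short descriptions for lattice problems. The generating function in Lemma 3 is a variant of a Riesz product. That lemma is the main new step.

## 2 Proofs of the theorems

In both proofs we take a lexicographically smallest solution and consider the ways of changing a single summand. If these changes looked symmetric to every character of $\mathbb Z^d$, then some of them could be combined into a smaller solution. Hence some character detects an asymmetry, however the changes are weighted. Duality and sampling turn this into one short trigonometric sum.

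Let $B=\{-2M,\dots,2M\}^d$. We shall use the inequalities

$$D\ge2,\qquad \ln|B|\le d\ln(6dM)\le D.\tag{2}$$

A *move system* consists of sets $V_1,\dots,V_n\subseteq B$ and of a sign $s(j,v)\in\{+1,-1\}$ for every *move*, that is, for every pair $(j,v)$ with $v\in V_j$. Moves of sign $+1$ are called *improving*. The system is *blocked* if there is no equation

$$v+\sum_{j\in I}v_j=0$$

in which $(t,v)$ is an improving move, $I$ is a possibly empty subset of $\{1,\dots,t-1\}$, and $v_j\in V_j$ for $j\in I$.

**Lemma 3.** *Let $w$ be a probability distribution on the moves of a blocked system. Put $W_j=\sum_{v\in V_j}w(j,v)$ and*

$$S_t(\theta)=\sum_{j\le t}\sum_{v\in V_j}w(j,v)\sin(\theta^Tv),\qquad C_t(\theta)=\sum_{j\le t}\sum_{v\in V_j}w(j,v)\,s(j,v)\cos(\theta^Tv).$$

*Then $W_j>1/(800D^2)$ for some $j$, or $\max\{|S_t(\theta)|,|C_t(\theta)|\}>1/(200D)$ for some $t$ and some $\theta\in[-\pi,\pi]^d$.*

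*Proof.* Let $\kappa=4D$ and $\varepsilon=1/50$. Suppose that the assertion fails. Then $W_j\le\varepsilon/\kappa^2$ for all $j$, and $|S_t|,|C_t|\le\varepsilon/\kappa$ everywhere. Define

$$z_j(\theta)=\kappa\sum_{v\in V_j}w(j,v)\,e^{\mathrm i\theta^Tv},\qquad r_j=\kappa W_j.$$

We have $|z_j|\le r_j\le\varepsilon/\kappa$ and $\sum_jr_j=\kappa$, and so $\sum_jr_j^2\le\varepsilon$. For $t=0,\dots,n$ let

$$R_t=\prod_{j\le t}(1+z_j),\qquad G_t=\exp\Big(\sum_{j\le t}\operatorname{Re}z_j\Big).$$

Recall that $|\ln(1+z)-z|\le|z|^2$ for $|z|\le1/2$. Since $\sum_{j\le t}\operatorname{Im}z_j=\kappa S_t$, we get $R_t=G_te^{\zeta}$ with $|\zeta|\le\kappa|S_t|+\sum_jr_j^2\le2\varepsilon$. Therefore

$$|R_t-G_t|\le3\varepsilon\,G_t.\tag{3}$$

All integrals below are taken with respect to the uniform probability measure on $[-\pi,\pi]^d$. Let $Z_t=\int G_t$, and let $\mathbb E_t$ denote the expectation under the density $p_t=G_t/Z_t$. We estimate $\ln Z_n$ from both sides.

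If $\|\theta\|_\infty\le\pi/(6dM)$, then $\cos(\theta^Tv)\ge1/2$ for all $v\in B$, and so $G_n(\theta)\ge e^{\kappa/2}$. These $\theta$ form a set of measure $(6dM)^{-d}$. By (2),

$$\ln Z_n\ge\kappa/2-D=\kappa/4.\tag{4}$$

For the upper bound, note that $Z_0=1$ and

$$Z_t/Z_{t-1}=\mathbb E_{t-1}\,e^{\operatorname{Re}z_t}\le1+\mathbb E_{t-1}\operatorname{Re}z_t+r_t^2.$$

Taking logarithms and summing gives

$$\ln Z_n\le\varepsilon+\sum_{t=1}^n\mathbb E_{t-1}\operatorname{Re}z_t.\tag{5}$$

With $C_0=0$, the definition of $C_t$ yields

$$\operatorname{Re}z_t=2\kappa\sum_{v\in V_t,\ s(t,v)=1}w(t,v)\cos(\theta^Tv)\;-\;\kappa\,(C_t-C_{t-1}).\tag{6}$$

We bound the contributions of the two terms of (6) separately.

Let $(t,v)$ be an improving move. When $R_{t-1}e^{\mathrm i\theta^Tv}$ is expanded, every frequency has the form $v+\sum_{j\in I}v_j$ with $I\subseteq\{1,\dots,t-1\}$ and $v_j\in V_j$. None of these is zero, because the system is blocked. Hence $\int R_{t-1}e^{\mathrm i\theta^Tv}=0$, and (3) gives

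$$\big|\mathbb E_{t-1}\,e^{\mathrm i\theta^Tv}\big|=\frac1{Z_{t-1}}\Big|\int(G_{t-1}-R_{t-1})\,e^{\mathrm i\theta^Tv}\Big|\le3\varepsilon.$$

The first term of (6) therefore contributes at most $6\varepsilon\kappa$ to the sum in (5).

For the second term, summation by parts gives

$$\sum_{t=1}^n\mathbb E_{t-1}(C_t-C_{t-1})=\mathbb E_nC_n+\sum_{t=1}^n\int(p_{t-1}-p_t)\,C_t.$$

Both $G_t/G_{t-1}$ and $Z_t/Z_{t-1}$ lie in $[e^{-r_t},e^{r_t}]$. Thus $\int|p_{t-1}-p_t|\le e^{2r_t}-1\le3r_t$, and the last display has absolute value at most $(1+3\kappa)\,\varepsilon/\kappa$. Altogether,

$$\ln Z_n\le\varepsilon+6\varepsilon\kappa+\varepsilon(1+3\kappa)\le11\varepsilon\kappa<\kappa/4.$$

This contradicts (4). $\square$

For a function $g:B\to\mathbb R$, let $\|g\|$ be the least value of $\sum_k|c_k|$ over all finite expansions

$$g(x)=\sum_kc_k\cos(\theta_k^Tx+\varphi_k)\qquad(x\in B)$$

with real coefficients. Such expansions exist by the discrete Fourier transform. The minimum is attained, since the cosines form a compact subset of $\mathbb R^B$. This defines a norm with $|g(x)|\le\|g\|$ for all $x\in B$. A product of two cosines is the average of two cosines, and so $\|gh\|\le\|g\|\,\|h\|$.

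**Lemma 4.** *For every blocked move system there are numbers $\xi_1,\dots,\xi_n\ge0$, odd functions $\alpha_1,\dots,\alpha_n$ on $B$, and even functions $\beta_1,\dots,\beta_n$ on $B$ such that*

$$\sum_j\xi_j\le800D^2,\qquad\sum_t\big(\|\alpha_t\|+\|\beta_t\|\big)\le200D,$$

*and every move $(j,v)$ satisfies*

$$\xi_j+\sum_{t\ge j}\big(\alpha_t(v)+s(j,v)\,\beta_t(v)\big)\ge1.\tag{7}$$

*Proof.* We may assume that there is at least one move. Write $[\,\cdot\,]$ for the indicator of a condition. For $t=1,\dots,n$ and $\theta\in[-\pi,\pi]^d$, consider the following functions of a move $(j,v)$:

$$800D^2\,[j=t],\qquad\pm200D\,[j\le t]\sin(\theta^Tv),\qquad\pm200D\,[j\le t]\,s(j,v)\cos(\theta^Tv).$$

Regard them as vectors indexed by the moves, and let $K$ be their convex hull. This set is compact.

Suppose that $K$ is disjoint from $\{z\mid z\ge\mathbf 1\}$. Strict separation then gives a vector $w\ge0$ with $w^T\mathbf 1=1$ and $w^Tz<1$ for all $z\in K$, contrary to Lemma 3. Hence some finite convex combination of the listed functions is at least 1 on every move. For each $t$, collect its terms of the first, second and third kind into $\xi_t$, $\alpha_t$ and $\beta_t$, respectively. $\square$

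We order the points of $B$ by the linear function

$$\ell(x)=\sum_{k=1}^d(4M+1)^{k-1}x^{(k)},$$

where $x^{(k)}$ is the $k$-th entry of $x$. With $Q=|B|$, it maps $B$ bijectively onto the integers of absolute value less than $Q/2$.

**Lemma 5.** *(i) The indicator function of a point of $B$ has norm at most $1$. For an interval $J\subseteq\mathbb R$, the indicator function of $\{x\in B\mid\ell(x)\in J\}$ has norm at most $2D$.*

*(ii) Let $\|g\|\le N$, where $N\ge1$. There is a trigonometric sum $f$ of length $\lceil8N^2(D+1)\rceil$ such that, on $B$, $f\ge1$ wherever $g\ge1$, and $f\le-1$ wherever $g\le-1$.*

*Proof.* (i) By the discrete Fourier transform modulo $Q$, the indicator function equals $\sum_{|r|<Q/2}c_re^{2\pi\mathrm ir\ell(x)/Q}$. Taking real parts shows that its norm is at most $\sum_r|c_r|$. For a point, $|c_r|=1/Q$ for all $r$. For an interval, $|c_0|\le1$, and summing a geometric series gives

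$$|c_r|\le\frac1{Q\,|\sin(\pi r/Q)|}\le\frac1{2|r|}\qquad(r\ne0).$$

The total is at most $2+\ln Q$, which is at most $2D$ by (2).

(ii) By shifting phases and adding two terms that cancel, we obtain an expansion of $g$ with $c_k\ge0$ and $\sum_kc_k=N$. Draw $m=\lceil8N^2(D+1)\rceil$ of its cosines independently, with probabilities $c_k/N$, and let $f$ be their sum. For each $x\in B$, Hoeffding's inequality gives

$$\Pr\Big[\,\Big|\frac{f(x)}m-\frac{g(x)}N\Big|\ge\frac1{2N}\Big]\le2e^{-m/(8N^2)}\le2e^{-D-1}.$$

Since $|B|\le e^D$, some outcome avoids all these events. The assertion follows because $m/(2N)\ge1$. $\square$

In the next two proofs, sequences of equal length are compared at the *last* position in which they differ.

*Proof of Theorem 1.* Write $X=\{x_1,\dots,x_n\}$ with $\ell(x_1)<\dots<\ell(x_n)$, and index the capacities accordingly. Let $(\lambda_1,\dots,\lambda_n)$ be the smallest integer solution of (1). It exists because our order is a well-ordering of $\mathbb Z_{\ge0}^n$.

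Any set of more than $2D$ vectors in $\{-M,\dots,M\}^d$ has two different subsets with the same sum [6, proofs of Lemma 4 and Theorem 1]. Suppose that more than $2D$ indices satisfy $0<\lambda_j<u_j$. Then there is a nonzero $\mu\in\{0,\pm1\}^n$, supported on these indices, with $\sum_j\mu_jx_j=0$. Both $\lambda+\mu$ and $\lambda-\mu$ solve (1), and one of them is smaller than $\lambda$. This proves (i).

For (ii), put $s_j=+1$ if $\lambda_j=u_j$, $s_j=-1$ if $\lambda_j=0$, and $s_j=0$ otherwise. If $s_j\ne0$, let $V_j=\{-s_jx_j\}$ and give this move the sign $s_j$. It corresponds to replacing $\lambda_j$ by $\lambda_j-s_j$, which respects the bounds. If $s_j=0$, let $V_j=\emptyset$. An improving move at $t$ that is cancelled by moves at distinct earlier indices would produce a smaller solution. Hence the system is blocked.

Apply Lemma 4 and define, for $x\in B$,

$$g(x)=\sum_js_j\xi_j\,[x=x_j]+\sum_t[\ell(x)\le\ell(x_t)]\,\big(\beta_t(x)-\alpha_t(x)\big).$$

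For the move $v=-s_jx_j$ we have $\alpha_t(v)=-s_j\alpha_t(x_j)$ and $\beta_t(v)=\beta_t(x_j)$. Thus (7) says that $s_j\,g(x_j)\ge1$ whenever $s_j\ne0$. By Lemma 5 (i),

$$\|g\|\le800D^2+2D\cdot200D=1200D^2.$$

Lemma 5 (ii) now gives the required sum of length $O(D^5)$. $\square$

*Proof of Theorem 2.* Choose the representation $b=y_1+\dots+y_n$ for which $(\ell(y_1),\dots,\ell(y_n))$ is smallest. Let

$$V_j=\{y-y_j\mid y\in Y_j,\ y\ne y_j\}\subseteq B,\qquad s(j,v)=\sigma(v),$$

where $\sigma(v)=[\ell(v)<0]-[\ell(v)>0]$. An improving move at $t$ lowers $\ell(y_t)$, so this system is blocked as well. The function $\sigma$ is odd, and $\|\sigma\|\le4D$ by Lemma 5 (i).

Apply Lemma 4, and put $h_t=\alpha_t+\sigma\beta_t$ and $\rho_t=\|\alpha_t\|+\|\beta_t\|$. Then $h_t$ is odd, $|h_t|\le\rho_t$ on $B$, and $\|h_t\|\le4D\rho_t$. Let $E=\{j\mid\xi_j>1/4\}$, so that $|E|\le3200D^2$.

Partition $\{1,\dots,n\}$ from left to right into intervals $\{p,\dots,q\}$, each as long as possible subject to $\rho_p+\dots+\rho_{q-1}\le1/4$. Every interval except possibly the last has $\rho_p+\dots+\rho_q>1/4$. Hence there are at most $800D+1$ intervals.

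Fix an interval $J=\{p,\dots,q\}$ and let $g=-2\sum_{t\ge q}h_t$. This function is odd, and $\|g\|\le1600D^2$. For $j\in J\setminus E$ and $v\in V_j$, inequality (7) gives

$$\sum_{t\ge q}h_t(v)\ge1-\xi_j-\sum_{t=j}^{q-1}\rho_t\ge\frac12.$$

Hence $g(v)\le-1$ and $g(-v)\ge1$. Take $f$ from Lemma 5 (ii) and put $f_J(x)=f(x)-f(-x)$. This is an odd trigonometric sum of length $O(D^5)$, and $f_J(-v)\ge2$ for all such $v$. $\square$

The length in Theorem 1 has to grow with $M$, even for $d=1$. Let $X=\{\pm1,\dots,\pm M\}$ with unit capacities, and let $b=1+\dots+M$. The solution is unique, so a suitable $f$ of length $m$ satisfies

$$2\le f(x)-f(-x)=-2\sum_{k=1}^m\sin\varphi_k\sin(\theta_kx)\qquad(x=1,\dots,M).$$

Divide by $x$ and sum over $x$. The classical bound $\big|\sum_{x=1}^M\sin(\theta x)/x\big|\le2$ gives $m\ge\frac12\ln M$.

## 3 Applications

Circuits are Boolean, their size includes the input and output gates, and integers are written in binary.

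A trigonometric sum $f$ of length $m$ can be converted into a circuit of size polynomial in $m$ and $D$ that accepts $x\in B$ if $f(x)\ge1$ and rejects it if $f(x)\le-1$. To do so, reduce all frequencies and phases modulo $2\pi$ and round them to multiples of $2\pi/(40mdM)$. This changes $f$ by less than $1/4$ on $B$. Then evaluate each cosine within $1/(4m)$, which takes polynomial time, and test the sign of the total.

### Integer programming

A *succinct integer program* is given by a vector $b\in\mathbb Z^d$ and a circuit. For each index $j\in\{0,\dots,2^r-1\}$, the circuit outputs a whole column $a_j\in\mathbb Z^d$, a cost $c_j\in\mathbb Z$ and a bound $u_j\in\mathbb Z_{\ge0}$. The program is

$$\min\Big\{\sum_jc_j\lambda_j\ \Big|\ \sum_j\lambda_ja_j=b,\ \ 0\le\lambda_j\le u_j,\ \ \lambda\text{ integer}\Big\}.\tag{8}$$

**Corollary 6.** *If (8) is feasible, then it has an optimal solution $\lambda$ such that $j\mapsto\lambda_j$ is computed by a circuit whose size is polynomial in that of the given circuit.*

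*Proof.* The vectors $(j,c_j,a_j)\in\mathbb Z^{d+2}$ with $u_j>0$ are distinct, and their parameter $D$ is polynomial in the size of the given circuit. Apply Theorem 1 to them, with right-hand side $\sum_j\lambda_j^*\,(j,c_j,a_j)$ for some optimal solution $\lambda^*$. The resulting solution is also optimal. The new circuit stores the at most $2D$ exceptional values in a table. For any other index it outputs $u_j$ or $0$, according to the sign of $f(j,c_j,a_j)$. $\square$

The *succinct Minkowski sum problem* is more general. Here a circuit decides, for $j\in\{0,\dots,2^r-1\}$ and $y\in\{-M,\dots,M\}^d$, whether $y\in Y_j$, and we ask whether a given vector $b$ lies in $\sum_jY_j$. This covers programs with exponentially many different blocks of bounded integer variables, in which the blocks have their own constraints and are linked by $d$ equations. Feasibility of (8) is the case $Y_j=\{0,a_j,\dots,u_ja_j\}$.

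Guessing the summands one at a time shows that the problem is in PSPACE, and iterated multiplication [11] places it in the counting hierarchy. Theorem 2 determines its exact complexity. Recall that $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$ is nondeterministic polynomial time with a counting oracle. We use two known facts.

- Every function in $\#\mathrm P^{\mathrm{NP}}$ can be computed in polynomial time with a $\#\mathrm P$ oracle [17].
- The following problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. Given a formula $\Phi(z,y)$ in conjunctive normal form and an integer $K\ge1$, is there a $z$ for which at least $K$ assignments $y$ satisfy $\Phi$? This is the problem E-MAJSAT of [15], after the usual conversion to conjunctive normal form that preserves the number of solutions.

**Corollary 7.** *The succinct Minkowski sum problem and the feasibility problem for (8) are $\mathrm{NP}^{\mathrm{PP}}$-complete.*

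*Proof.* We show membership for the first problem and hardness for the second.

Guess a set $E$, vectors $y_j\in Y_j$ for $j\in E$, a partition of the indices into intervals, and one circuit $\Gamma_J$ for each interval $J$, all of polynomial size. For $j\in J\setminus E$, call $y\in Y_j$ a *winner* if, for every other $y'\in Y_j$, the circuit $\Gamma_J$ accepts $y-y'$ and rejects $y'-y$. Each index has at most one winner, whatever the guess, and being a winner is a coNP property.

The number of pairs $(j,y)$ in which $y$ is a winner is therefore a function in $\#\mathrm P^{\mathrm{NP}}$. So is each entry of the sum of $y+M\mathbf 1$ over these pairs. Compute these numbers with the oracle. Accept if there are $2^r-|E|$ pairs and the winners, together with the guessed vectors, sum to $b$. An accepted guess defines a representation of $b$. Conversely, if a representation exists, then Theorem 2 provides an accepted guess.

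For hardness, let $\Phi$ and $K$ be given. By adding a variable to $y$ together with a unit clause, we may assume that $\Phi(z,0)$ is always false. Write $w=(z,y)$ for a $0/1$ assignment, and let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$. Let $X$ consist of the vectors

$$\begin{array}{ll}(e_1,\ w,\ z)&\text{for all } w\text{ that satisfy }\Phi,\\ (e_2,\ w,\ K(\mathbf 1-z))&\text{for all } w,\\ (e_3,\ w,\ 0)&\text{for all } w,\end{array}\tag{9}$$

and let $b_0=\big((K,1,K+1),\ (K+1)\mathbf 1,\ K\mathbf 1\big)$. Whether $b_0$ is a subset sum of $X$ is a feasibility question of the form (8).

A subset with sum $b_0$ contains exactly one vector of the second kind, say with $z=z^*$. It also contains $K$ vectors of the first kind, and their last blocks sum to $Kz^*$. All of these therefore have $z=z^*$, and they give $K$ different satisfying assignments $y$.

Conversely, suppose that there are $K$ satisfying assignments $(z^*,y)$. Take their vectors of the first kind, and the vector of the second kind with $w=(z^*,0)$. These $K+1$ assignments $w$ are distinct. Adding the vectors $(e_3,\mathbf 1-w,0)$ for all of them gives the sum $b_0$. $\square$

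### Cutting stock

Let $a\in\mathbb Z_{>0}^d$ be a vector of item lengths, $b\in\mathbb Z_{>0}^d$ a vector of demands, and $\beta\in\mathbb Z_{>0}$ the length of a roll. A *pattern* is a vector $x\in\mathbb Z_{\ge0}^d$ with $a^Tx\le\beta$. Given also a limit $u\in\mathbb Z_{>0}$, consider

$$\min\Big\{\sum_x\lambda_x\ \Big|\ \sum_x\lambda_xx=b,\ \ 0\le\lambda_x\le u,\ \ \lambda\text{ integer}\Big\},\tag{10}$$

where $x$ runs over all patterns. Without the limit $u$, the decision version is in NP [6]. With it, every solution may need exponentially many patterns.

**Corollary 8.** *If (10) is feasible, then it has an optimal solution $\lambda$ such that $x\mapsto\lambda_x$ is computed by a circuit of size polynomial in the input length. When $d$ is part of the input, deciding whether (10) has a solution of value at most a given $N$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for $u=1$.*

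*Proof.* Program (10) has the form (8): the indices encode the vectors in $\{0,\dots,\beta\}^d$, and those that do not encode a pattern receive the bound $0$. The condition on the value is one more row with a slack variable. Corollaries 6 and 7 thus give everything except hardness.

Let $X$ and $b_0$ be as in (9), and let $N=2K+2$. Every subset of $X$ with sum $b_0$ has $N$ elements. The set $X$ consists of the nonnegative integer vectors $x=(t,w,q)$ that satisfy $t_1+t_2+t_3=1$ and $w\le\mathbf 1$, in which the literals of each clause sum to at least $t_1$, and for which

$$|q_k-z_k|\le K(1-t_1),\qquad|q_k-K(1-z_k)|\le K(1-t_2),\qquad q_k\le K(1-t_3)$$

for all $k$.

Write these conditions as linear inequalities and append their slacks to $x$. Append one more entry that brings the sum of all entries to a constant $T$. We choose $T$ of polynomial encoding length and so large that this entry is nonnegative on $X$. This defines an injective affine map $\psi$ with integer coefficients.

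The equations that define the slacks can be made homogeneous by means of $\mathbf 1^Tx'=T$. We obtain integer vectors $h_1,\dots,h_m$ such that

$$\psi(X)=\{x'\ge0\text{ integer}\mid\mathbf 1^Tx'=T,\ \ h_1^Tx'=\dots=h_m^Tx'=0\},$$

and these equations hold on the entire image of $\psi$. Put

$$H=2T\max_k\|h_k\|_\infty+1,\qquad h=\sum_{k=1}^mH^{k-1}h_k,\qquad L=(T+1)\|h\|_\infty+1,$$

and define the instance by $a=L\mathbf 1+h$, $\beta=LT$, $b=N\psi(b_0/N)$ and $u=1$. The vector $a$ is positive, the vector $b$ is integer, and $a^Tb=N\beta$.

We claim that the patterns with $a^Tx'=\beta$ are exactly the elements of $\psi(X)$. These elements clearly satisfy the equation. Conversely, let $x'$ be such a pattern and let $\nu=\mathbf 1^Tx'$. Then

$$L\,|\nu-T|=|h^Tx'|\le\nu\,\|h\|_\infty.$$

If $\nu\ne T$, then $\nu\le(T+1)|\nu-T|$, which contradicts the choice of $L$. Hence $\nu=T$ and $h^Tx'=0$. Since $|h_k^Tx'|<H/2$ for all $k$, every $h_k^Tx'$ vanishes. This proves the claim.

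Because $a^Tb=N\beta$, a solution of value at most $N$ consists of exactly $N$ distinct patterns without waste. Such a solution exists if and only if $b_0$ is a subset sum of $X$. Finally, if $b$ has a negative entry, then the answer is no, and items with zero demand can be deleted. $\square$

### Boolean functions

Trevisan, Tulsiani and Vadhan [18] showed that any function can be simulated, against a family of tests and up to an error $\varepsilon$, by a function whose complexity is polynomial in $1/\varepsilon$. Their family of tests may be very large. For polynomially many tests, Theorem 2 removes the error entirely.

**Corollary 9.** *Let $T:\{0,1\}^r\times\{1,\dots,k\}\to\mathbb Z^d$ be computed by a circuit of size $s$. For every function $g:\{0,1\}^r\to\{1,\dots,k\}$ there is a function $\tilde g:\{0,1\}^r\to\{1,\dots,k\}$, computed by a circuit of size polynomial in $s$ and $k$, such that*

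$$\sum_xT(x,\tilde g(x))=\sum_xT(x,g(x)).$$

*Proof.* Apply Theorem 2 to the sets $Y_x=\{T(x,1),\dots,T(x,k)\}$, with $x$ read as a binary number, and to the right-hand side above. The circuit for $\tilde g$ stores the exceptional indices and their values in a table. For any other $x$, it locates the interval of $x$, compares all pairs of elements of $Y_x$, and outputs the first label whose vector is the winner. $\square$

For example, let $k=2$, let $T(x,1)$ list the multilinear monomials in $x$ of degree at most $t$, and let $T(x,2)=0$. It follows that every Boolean function of $r$ variables has the same Fourier coefficients of degree at most $t$ as a Boolean function of circuit size $r^{O(t)}$. For $t=1$, this says that every degree sequence of a hypergraph on $r$ vertices without repeated edges is realized by such a hypergraph whose edges are recognized by a circuit of size polynomial in $r$.
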